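\documentclass{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newcommand{\Lang}{\mathcal{L}}
\newcommand{\Marked}{\mathcal{K}}
\newcommand{\Aut}{\mathcal{A}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\low}{\mathit{low}}
\newcommand{\up}{\mathit{up}}
\newcommand{\pair}[1]{\langle #1\rangle}
\newcommand{\st}[1]{\mathsf{#1}}
\newcommand{\slide}{\textnormal{\textsc{slide}}\_g\_f\_\sigma}
\newcommand{\lt}{\mathord{<}}
\newcommand{\gt}{\mathord{>}}
\newcommand{\eq}{\mathord{=}}

\begin{document}

\title{Marking Maximal Occurrences\\
to Get a $\Theta(n)$ Checker and Reformulation\\
for Sliding Time-Series Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Fix a regular pattern, a feature computed by an associative operation, and an
associative and commutative aggregator, all operations having unit cost. We give
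a short proof that the corresponding sliding time-series constraint on $n$
variables has a $\Theta(n)$ time checker and a $\Theta(n)$ size reformulation,
with constants independent of the window size. This recovers the result of
Beldiceanu, Carlsson, Quimper and Restrepo for the $\mathtt{Sum}$ aggregator
without their conditions on patterns, and covers the $\mathtt{Min}$ and
$\mathtt{Max}$ aggregators, which they left open.
\end{abstract}

\section{Introduction}

Imposing the same constraint on all windows of a sequence is a common modelling
device, see e.g.~\cite{Slide}. A time-series constraint~\cite{Synthesis,Catalog}
finds the maximal occurrences of a pattern $\sigma$, evaluates a feature $f$ on
each of them, and combines the values with an aggregator $g$. Beldiceanu,
Carlsson, Quimper and Restrepo~\cite{Sliding} introduced the sliding version and
obtained, for $g=\mathtt{Sum}$, a linear checker and a linear reformulation. They
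recover the result on a window by subtraction from the results on a prefix, a
suffix and the whole sequence. To decide when this is correct, they sort the
factors of pattern words into $61$ types and prove seven theorems, each for a
combination of pattern and feature properties. Their method needs a reversible
and convex pattern, and does not apply to the following case.

\begin{example}\label{ex:intro}
A zigzag is a stretch of at least three steps that go alternately up and down.
In each window of size $8$ of $\X=1\,7\,2\,5\,3\,3\,6\,0\,8\,4$, take the largest
interior value of every maximal zigzag and add these values.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{ccc}\toprule
window & maximal zigzags & result\\\midrule
$1\,7\,2\,5\,3\,3\,6\,0$ & $1\,7\,2\,5\,3$ & $7$\\
$7\,2\,5\,3\,3\,6\,0\,8$ & $7\,2\,5\,3$ and $3\,6\,0\,8$ & $5+6=11$\\
$2\,5\,3\,3\,6\,0\,8\,4$ & $3\,6\,0\,8\,4$ & $8$\\\bottomrule
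\end{tabular}
\end{center}
The border of a window can thus change the value of an occurrence, or destroy it.
\end{example}

\paragraph{Contributions and methodology}
Throughout, the pattern is fixed and regular, the feature is computed by an
associative operation, the aggregator is associative and commutative, and
operations have unit cost. This includes all $22$ patterns and all five features
of~\cite{Sliding}, with any of $\mathtt{Sum}$, $\mathtt{Min}$ and $\mathtt{Max}$.
\begin{itemize}
\item One argument, which classifies neither patterns nor features, gives a
$\Theta(n)$ checker (Theorem~\ref{th:checker}) and a $\Theta(n)$ reformulation
(Theorem~\ref{th:reformulation}).
\item It covers what~\cite{Sliding} leaves out: patterns that are not reversible
or not convex, Example~\ref{ex:intro}, and the aggregators $\mathtt{Min}$ and
$\mathtt{Max}$, raised there as an open question.
\end{itemize}
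The argument has three steps. Beyond the closure properties of regular languages,
it relies on no earlier result.
\begin{itemize}
\item We take an automaton that accepts the words in which one maximal occurrence
is marked, and use it to summarise any stretch of the sequence by a matrix of
constant size. Marked words are the usual representation of regular
spanners~\cite{Schmid}; aggregates over them are studied in~\cite{Doleschal}.
\item We show that the matrices of adjacent stretches multiply. This is standard
for weights in a semiring, but can fail without distributivity~\cite{Droste}, and
neither $\max$ nor $+$ distributes over $+$. Our one observation is that
distributivity is never needed, because \emph{two maximal occurrences cannot
share an endpoint}. It is a relative of the fact that a trim unambiguous register
automaton carries at most one register assignment per state~\cite{Alur}.
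\item We obtain all windows from $3n$ products by the block method of van
Herk~\cite{Herk} and Gil and Werman~\cite{Gil}. Related methods are described
in~\cite{Maslen,Tangwongsan}, and applied to regular languages in~\cite{Ganardi}.
Joining a prefix to a suffix is also the idea behind the glue constraints
of~\cite{Glue}.
\end{itemize}

Section~\ref{sec:background} fixes the notation, and Section~\ref{sec:pattern}
proves two properties shared by all patterns. Section~\ref{sec:sliding}
\emph{(i)}~defines the sliding constraint, \emph{(ii)}~proves the product
formula, and \emph{(iii)}~derives the checker and the reformulation.

\section{Background}\label{sec:background}

\paragraph{Word}
Let $\Sigma=\{\lt,\eq,\gt\}$. We write a word over $\Sigma\times\{0,1\}$ as a
pair $\pair{w,e}$ of words of equal length, and call $e\in\{0,1\}^*$ its
\emph{mask}. For $A\subseteq\Sigma^*$ and $B\subseteq\{0,1\}^*$, let $\pair{A,B}$
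be the set of such pairs with $w\in A$ and $e\in B$. If $A$ and $B$ are regular
then so is $\pair{A,B}$: run their automata side by side.

\paragraph{Time-series constraints}
As in~\cite{Sliding}, a \emph{pattern} $\sigma=\pair{\Lang,b,a}$ consists of a
non-empty regular language $\Lang\subseteq\Sigma^+$ and two integers $b,a\geq0$
with $b+a\leq\omega$, where $\omega$ is the length of a shortest word of $\Lang$.
An \emph{occurrence} in a word $w_1\dots w_\ell$ is an interval
$[p,q]\subseteq[1,\ell]$ such that $w_p\dots w_{q-1}\in\Lang$. It is
\emph{maximal} if no other occurrence in that word contains it. Its \emph{core}
is the interval $[p+b,q-a]$, which is non-empty and determines the occurrence.

For an integer sequence $\X=x_1\dots x_n$ and $k<n$, let $s_k\in\Sigma$ be the
relation that holds between $x_k$ and $x_{k+1}$; let $s_n$ be the letter $\eq$.
The (maximal) occurrences in a \emph{window} $[i,j]$ are those in the word
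$s_i\dots s_j$, whose letters keep their indices. The last letter is mere padding,
so they depend only on $x_i,\dots,x_j$.

A \emph{feature} $f$ is given by a map $h\colon\mathbb{Z}\to\mathbb{Z}$ and an
associative operation $\otimes$ on $\mathbb{Z}$. Its value on the occurrence
$[p,q]$ is $h(x_{p+b})\otimes\dots\otimes h(x_{q-a})$. An \emph{aggregator} $g$
is given by an associative and commutative operation $\oplus$ on $\mathbb{Z}$ and
a default value $d$, with $d=0$ for $\mathtt{Sum}$. The \emph{contribution} of a
window is the $\oplus$-sum of the feature values of its maximal occurrences, or
$d$ if it has none. Table~\ref{tab:features} lists the usual choices. We regard
$\sigma$, $f$ and $g$ as fixed, and charge unit cost for $h$, $\otimes$, $\oplus$
and comparisons.

\begin{table}[t]
\centering
\setlength{\tabcolsep}{5pt}
\begin{tabular}{lccccc}\toprule
$f$ & $\mathtt{one}$ & $\mathtt{width}$ & $\mathtt{surf}$ & $\mathtt{max}$ & $\mathtt{min}$\\\midrule
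$h(x)$ & $1$ & $1$ & $x$ & $x$ & $x$\\
$\otimes$ & $\max$ & $+$ & $+$ & $\max$ & $\min$\\\bottomrule
\end{tabular}
\qquad
\begin{tabular}{lccc}\toprule
$g$ & $\mathtt{Sum}$ & $\mathtt{Max}$ & $\mathtt{Min}$\\\midrule
$\oplus$ & $+$ & $\max$ & $\min$\\\bottomrule
\end{tabular}
\medskip
\caption{(Left)~the five features of~\cite{Sliding}; (Right)~three aggregators.}
\label{tab:features}
\end{table}

\section{Pattern Properties}\label{sec:pattern}

\begin{definition}
The \emph{marked language} $\Marked$ of $\sigma$ is the set of words $\pair{w,e}$
such that the positions of the $1$s in $e$ form the core of a maximal occurrence
in $w$.
\end{definition}

\begin{lemma}\label{lem:regular}\emph{[regularity]}
The language $\Marked$ is regular.
\end{lemma}
\begin{proof}
Put $Z=\pair{\Sigma^*,0^*}$, $E=0^b1^+0^a$ and $E'=0^+E\,0^*\cup0^*E\,0^+$. A
word $\pair{w,e}$ lies in $Z\pair{\Lang\Sigma,E}Z$ iff the $1$s of $e$ form the
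core of an occurrence $[p,q]$ in $w$. Such a word also lies in
$Z\pair{\Lang\Sigma,E'}Z$ iff some occurrence in $w$ strictly contains $[p,q]$.
Hence
$\Marked=\bigl(Z\pair{\Lang\Sigma,E}Z\bigr)\setminus\bigl(Z\pair{\Lang\Sigma,E'}Z\bigr)$.
\qed
\end{proof}

\begin{lemma}\label{lem:endpoint}\emph{[no shared endpoint]}
Let $\pair{w,e},\pair{w,e'}\in\Marked$. If $e$ and $e'$ have their first $1$, or
their last $1$, in the same position, then $e=e'$.
\end{lemma}
\begin{proof}
The two occurrences have the same left end or the same right end, so one contains
the other. Both are maximal, so they are equal.\qed
\end{proof}

Fix a deterministic automaton $\Aut$ for $\Marked$, with initial state $\iota$
and set of accepting states $F$. Delete every state that lies on no path from
$\iota$ to $F$, and let $N$ be the number of remaining states.

\begin{example}\label{ex:automaton}
For strictly increasing sequences, $\sigma=\pair{\lt^+,0,0}$, one can take the
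automaton below. Here $\circ$ stands for either of $\eq$ and $\gt$,
$\iota=\st{start}$, and $F=\{\st{more},\st{done}\}$.
\begin{center}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lcccc}\toprule
 & $(\lt,0)$ & $(\circ,0)$ & $(\lt,1)$ & $(\circ,1)$\\\midrule
$\st{start}$ & $\st{rise}$ & $\st{start}$ & $\st{first}$ & --\\
$\st{rise}$  & $\st{rise}$ & $\st{start}$ & -- & --\\
$\st{first}$, $\st{more}$ & -- & -- & $\st{more}$ & $\st{done}$\\
$\st{done}$  & $\st{done}$ & $\st{done}$ & -- & --\\\bottomrule
\end{tabular}
\end{center}
\end{example}

\section{Sliding Time-Series Constraints}\label{sec:sliding}

The following is Definition~8 of~\cite{Sliding}, with $\mathtt{Sum}$ replaced by $g$.

\begin{definition}
Let $n\geq m>1$, and let $r_i$ be the contribution of the window $[i,i+m-1]$. The
constraint $\slide(m,\low,\up,\X)$ holds iff
\begin{equation}\label{eq:lowup}
\low=\min(r_1,\dots,r_{n-m+1})\quad\text{and}\quad\up=\max(r_1,\dots,r_{n-m+1}).
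\end{equation}
\end{definition}

\subsection{Computing the Contribution in a Window}

\paragraph{Intuition}
Cut a window in two, and consider the accepted masks that cross the cut in a
given state of $\Aut$. Every left half among them fits every right half. If there
were two left halves, and some right half contained a $1$, we would get two
maximal occurrences with the same end. So whenever one side offers a choice, the
other side marks nothing, and there is nothing to distribute.

\paragraph{Matrices}
Extend both operations to $D=\mathbb{Z}\cup\{\bot,\top\}$, where $\bot$ means
``no mask'' and $\top$ means ``nothing marked'':
\begin{itemize}
\item $\bot$ is neutral for $\oplus$ and absorbing for $\otimes$;
\item $\top$ is neutral for $\otimes$ and absorbing for $\oplus$.
\end{itemize}
Both operations remain associative, and $\oplus$ remains commutative. An empty
$\oplus$-sum is $\bot$, and an empty $\otimes$-product is $\top$.

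Let $1\leq i\leq j\leq n+1$. The \emph{weight} $\wt(e)$ of a mask
$e=e_i\dots e_{j-1}$ is the $\otimes$-product, from left to right, of the
$h(x_k)$ with $e_k=1$. For states $\alpha$ and $\gamma$, let
$M_{i,j}(\alpha,\gamma)$ be the set of masks $e$ such that
$\pair{s_i\dots s_{j-1},e}$ leads $\Aut$ from $\alpha$ to $\gamma$. Define the
$N\times N$ matrix $W_{i,j}$ by
\[
W_{i,j}(\alpha,\gamma)=\bigoplus_{e\in M_{i,j}(\alpha,\gamma)}\wt(e).
\]
Thus $W_{i,i}$ is the matrix $I$ with $\top$ on the diagonal and $\bot$ elsewhere.
The matrix $T_k=W_{k,k+1}$ involves only the masks $0$ and $1$, and is read off
from $s_k$ and $h(x_k)$ in constant time. The accepted masks of $s_i\dots s_j$
correspond bijectively to the maximal occurrences in $[i,j]$, and their weights
are the feature values. Hence the contribution of the window $[i,j]$ is
\begin{equation}\label{eq:read}
\bigoplus_{\gamma\in F}W_{i,j+1}(\iota,\gamma),
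\qquad\text{with a result of $\bot$ replaced by $d$.}
\end{equation}
Matrices are multiplied by the usual rule
$(A\cdot B)(\alpha,\gamma)=\bigoplus_\beta A(\alpha,\beta)\otimes B(\beta,\gamma)$.
We do not claim that this product is associative on arbitrary matrices; the next
theorem is all we use.

\begin{theorem}\label{th:product}\emph{[product formula]}
For $1\leq i\leq j\leq k\leq n+1$ we have $W_{i,k}=W_{i,j}\cdot W_{j,k}$.
\end{theorem}
\begin{proof}
Fix states $\alpha,\beta,\gamma$, and put $U=M_{i,j}(\alpha,\beta)$ and
$V=M_{j,k}(\beta,\gamma)$. We claim that
\begin{equation}\label{eq:distribute}
\bigoplus_{u\in U,\;v\in V}\bigl(\wt(u)\otimes\wt(v)\bigr)
=\Bigl(\bigoplus_{u\in U}\wt(u)\Bigr)\otimes\Bigl(\bigoplus_{v\in V}\wt(v)\Bigr).
\end{equation}
If $U$ or $V$ is empty, both sides are $\bot$. If both are singletons, the two
sides are the same expression.

Suppose that $U$ contains two masks $u\neq u'$, and let $v\in V$. Choose a word
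$\pair{w,y}$ leading from $\iota$ to $\alpha$, and a word $\pair{w',z}$ leading
from $\gamma$ to $F$. Then $yuvz$ and $yu'vz$ are distinct accepted masks of the
same word $w\,s_i\dots s_{k-1}w'$. If $v$ contained a $1$, they would have their
last $1$ in the same position, contrary to Lemma~\ref{lem:endpoint}. So $V$
consists of the all-zero mask alone. Its weight is $\top$, and both sides
of~\eqref{eq:distribute} equal $\bigoplus_{u\in U}\wt(u)$. If $V$ contains two
masks, argue symmetrically with the first $1$. This proves the claim.

As $\Aut$ is deterministic, each mask in $M_{i,k}(\alpha,\gamma)$ arises from
exactly one triple $(\beta,u,v)$ as above, and $\wt(uv)=\wt(u)\otimes\wt(v)$.
Taking the $\oplus$-sum of~\eqref{eq:distribute} over $\beta$ gives the theorem.
\qed
\end{proof}

\begin{example}[Continuation of Example~\ref{ex:automaton}]
Take $f=\mathtt{max}$, $g=\mathtt{Sum}$ and $\X=1\,2\,0\,3\,1\,4\,6\,5$, cut after
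the fifth value. The masks $11000$ and $00110$ lead from $\st{start}$ to
$\st{done}$, so $W_{1,6}(\st{start},\st{done})=2+3$. The mask $00001$ gives
$W_{1,6}(\st{start},\st{first})=1$. On the right of the cut, the masks $000$ and
$110$ give $W_{6,9}(\st{done},\st{done})=\top$ and
$W_{6,9}(\st{first},\st{done})=6$. No other mask is accepted, so the contribution
of $[1,8]$ is $(5\otimes\top)\oplus(1\otimes6)=5+6=11$. Note that the sum $2+3$
is multiplied only by $\top$.
\end{example}

\subsection{Linear Time Complexity Checker}

\begin{theorem}\label{th:checker}
Fix $\sigma$, $f$ and $g$ as in Section~\ref{sec:background}. The contributions of
all windows of size $m$ can be computed, and $\slide(m,\low,\up,\X)$ checked, in
time $\Theta(n)$, with constants independent of $m$.
\end{theorem}
\begin{proof}
Compute the $T_k$. Then compute, by decreasing $i$ and by increasing $j$,
\begin{align}
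S_i&=\begin{cases}I&\text{if $m$ divides $i$,}\\
                  T_i\cdot S_{i+1}&\text{otherwise,}\end{cases}
   &&1\leq i\leq m\lfloor n/m\rfloor,\label{eq:suffix}\\
P_j&=\begin{cases}T_j&\text{if $m$ divides $j$,}\\
                  P_{j-1}\cdot T_j&\text{otherwise,}\end{cases}
   &&m\leq j\leq n.\label{eq:prefix}
\end{align}
A window $[i,j]$ of size $m$ contains exactly one multiple $c$ of $m$. By
Theorem~\ref{th:product} and induction, $S_i=W_{i,c}$ and $P_j=W_{c,j+1}$. One
more application gives
\begin{equation}\label{eq:window}
W_{i,i+m}=S_i\cdot P_{i+m-1},\qquad 1\leq i\leq n-m+1.
\end{equation}
Now obtain each $r_i$ from~\eqref{eq:read}, and test~\eqref{eq:lowup}. There are
at most $3n$ matrix products, each taking $O(N^3)$ operations, and $N$ depends
only on $\sigma$.\qed
\end{proof}

\begin{remark}
Theorem~10 of~\cite{Sliding} is phrased as a bound on the time needed to evaluate
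its three subtraction equations. That form follows as well. The equations use the
contributions of all prefixes and suffixes of $\X$, which come from
$W_{1,j+1}=W_{1,j}\cdot T_j$ and $W_{i,n+1}=T_i\cdot W_{i+1,n+1}$. (A suffix is
read there backwards with the reverse pattern, which gives the same cores and, the
features being commutative, the same value.) The third equation also needs to know
which windows contain no occurrence, a test that the theorem assumes to be
available. These are the windows for which the sum in~\eqref{eq:read} is $\bot$.
We do not reprove the conditions under which the subtraction equations are valid,
since our checker does not use them.
\end{remark}

Linear time is also necessary, degenerate cases aside. The next statement applies
to all $22$ patterns of~\cite{Sliding}: take for $t$ the letter $\lt$ for
$\mathtt{Steady}$ and $\mathtt{SteadySeq}$, and the letter $\eq$ for the others.
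Its condition on $m$ only says that an occurrence fits in a window.

\begin{proposition}
Let $g=\mathtt{Sum}$, let $f$ be a feature of Table~\ref{tab:features}, let
$m>\omega$, and suppose that $\Lang\cap t^*=\emptyset$ for some $t\in\Sigma$.
Every deterministic checker reads at least $\lfloor n/(\omega+1)\rfloor$ values of
$\X$ on some input.
\end{proposition}
\begin{proof}
Take a positive sequence with $s_1=\dots=s_{n-1}=t$, and $\low=\up=0$. The
constraint holds. A checker that reads fewer values leaves $\omega+1$ consecutive
positions unread. Overwrite them with positive values that form an occurrence.
Some window now has a positive contribution, so the constraint fails, but the
checker gives the same answer.\qed
\end{proof}

\subsection{Linear Space Complexity Reformulation}

\begin{theorem}\label{th:reformulation}
Fix $\sigma$, $f$ and $g$ as in Section~\ref{sec:background}. Then
$\slide(m,\low,\up,\X)$ can be reformulated as a conjunction of $\Theta(n)$
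constraints of bounded size, built from $h$, $\otimes$, $\oplus$, $\min$, $\max$
and comparisons, with $\Theta(n)$ auxiliary integer variables. The constants are
independent of $m$.
\end{theorem}
\begin{proof}
The sequence of steps in the proof of Theorem~\ref{th:checker} depends on $n$ and
$m$, but not on the values in $\X$. Each of its $\Theta(n)$ steps computes one
element of $D$ from at most two earlier values. It is an entry of $T_k$ (from
$x_k$ and $x_{k+1}$, or from $x_n$ alone), an application of $\oplus$ or
$\otimes$, the replacement of $\bot$ by $d$, or a binary $\min$ or $\max$.
Introduce one variable per step, post the equation that defines it, and equate the
final minimum and maximum with $\low$ and $\up$. Every assignment of $\X$ gives
the new variables unique values, namely those computed by the checker. So it
extends to a solution iff~\eqref{eq:lowup} holds.

To use integer variables only, represent an element of $D$ by a three-valued tag
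($\bot$, $\top$ or ``integer'') and an integer, the latter being $0$ for $\bot$
and $\top$. Each equation then becomes at most nine implications, one for each
pair of argument tags or for each outcome of comparing $x_k$ with $x_{k+1}$.\qed
\end{proof}

\begin{remark}
For the operations of Table~\ref{tab:features}, the auxiliary variables need only
small finite domains. Let $B\geq1$ bound all the $|x_k|$.
By~\eqref{eq:distribute}, each computed integer other than $d$ is an $\oplus$-sum
of weights of masks of length at most $m$, taken from one set
$M_{i,j}(\alpha,\gamma)$ or from the accepted masks of one window. Completing them
to accepted masks and applying Lemma~\ref{lem:endpoint} shows that no two of them
have their first $1$ in the same position. So there are at most $m$ terms, each of
absolute value at most $mB$, and the integer lies in $[-m^2B,m^2B]$.
\end{remark}

\section{Conclusion}

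For a fixed regular pattern, an associative feature and an associative and
commutative aggregator, the linear checker and the linear reformulation follow
from two facts: maximal occurrences can be marked by a finite automaton, and no
two of them share an endpoint. The price of this uniform treatment is the constant
factor $N^3$, where $\Aut$ is obtained by determinisation and may be much larger
than an automaton for $\Lang$. Where the equations of~\cite{Sliding} are valid,
they should therefore give a smaller model. We have not compared how well the two
reformulations propagate.

\begin{thebibliography}{99}

\bibitem{Alur}
Alur, R., Fisman, D., Mamouras, K., Raghothaman, M., Stanford, C.:
Streamable regular transductions. arXiv:1807.03865 (2018)

\bibitem{Glue}
Arafailova, E., Beldiceanu, N., Carlsson, M., Flener, P.,
Francisco Rodr\'{\i}guez, M.A., Pearson, J., Simonis, H.:
Systematic derivation of bounds and glue constraints for time-series constraints.
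In: CP 2016. Springer (2016)

\bibitem{Catalog}
Arafailova, E., Beldiceanu, N., Douence, R., Carlsson, M., Flener, P.,
Francisco Rodr\'{\i}guez, M.A., Pearson, J., Simonis, H.:
Global constraint catalog, volume II, time-series constraints.
arXiv:1609.08925 (2016)

\bibitem{Synthesis}
Beldiceanu, N., Carlsson, M., Douence, R., Simonis, H.:
Using finite transducers for describing and synthesising structural time-series
constraints. Constraints 21(1), 22--40 (2016)

\bibitem{Sliding}
Beldiceanu, N., Carlsson, M., Quimper, C.-G., Restrepo, M.I.:
Classifying pattern and feature properties to get a $\Theta(n)$ checker and
reformulation for sliding time-series constraints. arXiv:1912.01532 (2019)

\bibitem{Slide}
Bessiere, C., Hebrard, E., Hnich, B., Kiziltan, Z., Walsh, T.:
SLIDE: a useful special case of the CARDPATH constraint.
In: ECAI 2008. arXiv:0903.0471

\bibitem{Doleschal}
Doleschal, J., Kimelfeld, B., Martens, W.:
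The complexity of aggregates over extractions by regular expressions.
arXiv:2002.08828 (2020)

\bibitem{Droste}
Droste, M., St\"uber, T., Vogler, H.:
Weighted finite automata over strong bimonoids.
Information Sciences 180(1), 156--166 (2010)

\bibitem{Ganardi}
Ganardi, M., Jachiet, L., Lohrey, M., Schwentick, T.:
Low-latency sliding window algorithms for formal languages.
In: FSTTCS 2022. arXiv:2209.14835

\bibitem{Gil}
Gil, J., Werman, M.:
Computing 2-D min, median, and max filters.
IEEE Transactions on Pattern Analysis and Machine Intelligence 15(5), 504--507 (1993)

\bibitem{Herk}
van Herk, M.:
A fast algorithm for local minimum and maximum filters on rectangular and
octagonal kernels. Pattern Recognition Letters 13(7), 517--521 (1992)

\bibitem{Maslen}
Maslen, D.K., Rockmore, D.N.:
How to compute a moving sum. arXiv:2509.00537 (2025)

\bibitem{Schmid}
Schmid, M.L., Schweikardt, N.:
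Spanner evaluation over SLP-compressed documents. arXiv:2101.10890 (2021)

\bibitem{Tangwongsan}
Tangwongsan, K., Hirzel, M., Schneider, S.:
In-order sliding-window aggregation in worst-case constant time.
arXiv:2009.13768 (2020)

\end{thebibliography}

\end{document}
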